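# A Short Proof of the Two-Moment Characterization of Independence for Linear Non-Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wang, Sun, Xia and Zhang showed that two linear mixtures of independent non-Gaussian variables are independent exactly when one has constant conditional mean and variance given the other. Their proof rests on the $\alpha$-decomposition theorem of Zinger and Linnik, which contains most of the difficulty. We give a short, self-contained proof of the full statement, assuming only finite variances. Its core is a pointwise inequality for two independent copies of a variable. This inequality yields sub-Gaussian tails directly and replaces the derivative estimates and the continuation argument behind $\alpha$-decomposition. No decomposition or characterization theorem for the Gaussian law is used.

## 1 Introduction

Causal discovery in linear non-Gaussian models repeatedly asks whether two linear mixtures of the same independent components are independent (Shimizu et al., 2011). Li et al. (Theorem 4.2) proved that the first two conditional moments settle this question, and they built a kernel test on that result.

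Their argument, like that of its classical predecessor (Kagan et al., 1973, Theorem 5.7.1), shows that a product of positive real powers of characteristic functions is Gaussian near the origin. It then invokes the $\alpha$-decomposition theorem (Zinger & Linnik, 1955). The hard part of that theorem is regularity: functions known to have only two derivatives must be shown to be entire. The standard proof shows in turn that they are smooth, that they are analytic in a small disc, and that the disc can be enlarged indefinitely.

Can the regularity be read off more directly from the constant conditional variance? We show that it can. The contributions are as follows.

- We prove an elementary moment inequality that turns a constant-regression identity, known only near the origin, into a sub-Gaussian bound (Lemma 4.1).
- We deduce the theorem of Li et al. at full strength (Theorem 4.2). The proof uses none of their lemmas, and none of the theorems of Zinger–Linnik, Cramér, Darmois–Skitovich, Marcinkiewicz or Hadamard.

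## 2 Background

**Problem Definition.** Let $\varepsilon_1,\dots,\varepsilon_m$ be independent real random variables with finite variances. For real coefficients $a_j,b_j$, put

$$Y=\sum_{j=1}^m a_j\varepsilon_j,\qquad X=\sum_{j=1}^m b_j\varepsilon_j,\qquad \mathcal S=\{j: a_jb_j\neq0\}. \tag{1}$$

The components indexed by $\mathcal S$ are called *shared*. A prime on a random variable or vector denotes an independent copy, and $x_+^k$ means $(\max(x,0))^k$.

**Characteristic Functions.** If $\xi$ has finite variance and characteristic function (c.f.) $f$, define

$$v_\xi=-(f'/f)'$$

near the origin, where $f\ne0$. The following computation goes back to Lukacs (1942).

**Lemma 2.1.** *Let $\xi_1,\dots,\xi_n$ be independent with finite variances, and let $Z=\sum_l b_l(\xi_l+\xi_l')$ with real $b_l$. For each $j$ and all real $t$ near $0$,*

$$\mathbb E\big[(\xi_j-\xi_j')^2e^{itZ}\big]=2\,v_{\xi_j}(b_jt)\,\mathbb E\big[e^{itZ}\big].$$

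*Proof.* Let $f$ be the c.f. of $\xi_j$ and $s=b_jt$. Expanding the square gives

$$\mathbb E\big[(\xi_j-\xi_j')^2e^{is(\xi_j+\xi_j')}\big]=2f'(s)^2-2f''(s)f(s)=2v_{\xi_j}(s)f(s)^2.$$

Multiply by $\prod_{l\ne j}\mathbb E[e^{itb_l(\xi_l+\xi_l')}]$ and use independence. $\square$

**Standard Tools.** Besides basic integration theory and the uniqueness theorem for c.f.s, we use three textbook facts.

- If $\mathbb E[e^{s\xi}]<\infty$ for all real $s$, then $z\mapsto\mathbb E[e^{iz\xi}]$ is entire.
- A meromorphic function on $\mathbb C$ that is constant on a real interval is constant.
- An entire function without zeros has an entire logarithm.

## 3 Motivation

This section explains the idea and is not used in the proof. Suppose that all exponential moments were finite, and reweight the probability measure by $e^{sX}$. The components stay independent. If $\mathbb E(Y\mid X)$ and $\mathrm{Var}(Y\mid X)$ are constant, the variance of $Y$ does not change. Each shared component therefore has a variance bounded uniformly in $s$. In other words, its cumulant generating function has a bounded second derivative, so it is sub-Gaussian.

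The obstacle is that exponential moments are not given. Polynomial moments, however, are easy to obtain, so we reweight by powers instead. If $\mu_k=\mathbb E|W|^k$, then the variance of $|W|$ under the weight $|W|^k$ is

$$\frac{\mu_{k+2}\mu_k-\mu_{k+1}^2}{\mu_k^2}.$$

A bound on this ratio that is uniform in $k$ also forces sub-Gaussian tails. We get such a bound from the identity $4WW'=(W+W')^2-(W-W')^2$.

## 4 Method

We first prove the tail bound in Lemma 4.1 and then derive the characterization in Theorem 4.2.

### 4.1 Sub-Gaussian Tails from a Local Identity

**Lemma 4.1.** *Let $W$ be a symmetric random variable, and put $T=W+W'$ and $D=W-W'$. Suppose that an integrable random variable $Q\ge D^2$ and a constant $C$ satisfy*

$$\mathbb E\big[Qe^{itT}\big]=C\,\mathbb E\big[e^{itT}\big]\quad\text{for all real $t$ near }0. \tag{2}$$

*Then there is a $K>0$ such that $\mathbb E[e^{sW}]\le e^{Ks^2}$ for all real $s$.*

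*Proof.* Setting $t=0$ gives $C=\mathbb EQ$. If $C=0$, then $W=W'$ a.s., so $W=0$. Otherwise, replace $(W,W',Q)$ by $(2W/\sqrt C,\,2W'/\sqrt C,\,4Q/C)$, so that $C=4$. If now $|W|\le1$ a.s., then $\mathbb E[e^{sW}]\le\cosh s\le e^{s^2/2}$. We may therefore assume $\rho=\mathbb P(|W|>1)>0$. Write $\mu_k=\mathbb E|W|^k$, so that $\mu_k\ge\rho$.

*1) All moments are finite.* Let $T_h=\sin(hT)/h$. Then $|T_h|\le|T|$, and $T_h\to T$ as $h\downarrow0$. For a polynomial $p$, the variable $p(T_h)$ is a finite linear combination of the $e^{itT}$ with $|t|\le h\deg p$. Hence (2) gives

$$\mathbb E[Q\,p(T_h)]=4\,\mathbb E[p(T_h)]\quad\text{for all small }h>0. \tag{3}$$

Suppose $\mu_{2k}<\infty$, which holds for $k=0$. By (3) and Fatou's lemma,

$$\mathbb E[D^2T^{2k}]\le\mathbb E[QT^{2k}]\le4\,\mathbb E[T^{2k}]<\infty.$$

By Fubini's theorem, $\mathbb E[(W-w)^2(W+w)^{2k}]<\infty$ for some real $w$, so $\mu_{2k+2}<\infty$. By induction, all the $\mu_k$ and $\mathbb E[QT^{2k}]$ are finite. Dominated convergence in (3) now gives

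$$\mathbb E[(Q-4)\,p(T)]=0\quad\text{for every polynomial }p. \tag{4}$$

*2) The moment inequality.* Let $k\ge1$. Since $x\mapsto(T^2-x)_+^k$ is nonincreasing and $D^2\le Q$, we have pointwise

$$(D^2-4)(T^2-D^2)_+^k\;\le\;(D^2-4)(T^2-4)_+^k\;\le\;(Q-4)(T^2-4)_+^k. \tag{5}$$

On the right, $(T^2-4)_+^k$ differs from the polynomial $(T^2-4)^k$ by at most $4^k$. By (4), the expectation of the right side is at most $4^k\,\mathbb E|Q-4|\le8\cdot4^k$.

On the left, $T^2-D^2=4WW'$, and $D^2=(|W|-|W'|)^2$ when $WW'>0$. By symmetry, the expectation of the left side is

$$\frac{4^k}{2}\,\mathbb E\Big[\big((|W|-|W'|)^2-4\big)\,|WW'|^k\Big]=4^k\big(\mu_{k+2}\mu_k-\mu_{k+1}^2-2\mu_k^2\big).$$

With $A=2+8/\rho^2$, we conclude that

$$\mu_{k+2}\mu_k-\mu_{k+1}^2\;\le\;2\mu_k^2+8\;\le\;A\mu_k^2. \tag{6}$$

*3) Conclusion.* The ratios $r_k=\mu_{k+1}/\mu_k$, $k\ge0$, are positive, and they are nondecreasing by Cauchy–Schwarz. For $k\ge1$, (6) says $r_{k+1}\le r_k+A/r_k$, so

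$$r_{k+1}^2\le r_k^2+2A+A^2/r_1^2.$$

Hence $r_k^2\le2Kk$ for some $K>0$ and all $k\ge1$. It follows that $\mu_{2k}/\mu_{2k-2}=r_{2k-2}r_{2k-1}\le2K(2k-1)$, and by induction $\mu_{2k}/(2k)!\le K^k/k!$. By symmetry,

$$\mathbb E[e^{sW}]=\mathbb E[\cosh(sW)]=\sum_{k\ge0}\frac{\mu_{2k}s^{2k}}{(2k)!}\le e^{Ks^2}.\qquad\square$$

### 4.2 Characterization of Independence

**Theorem 4.2** (Li et al.). *Let $X$ and $Y$ be the mixtures (1) of independent non-Gaussian variables with finite variances. Then $X\perp\!\!\!\perp Y$ if and only if, for some constants $c\in\mathbb R$ and $\sigma_0^2\ge0$, almost surely*

$$\text{(i)}\ \ \mathbb E(Y\mid X)=c,\qquad\qquad\text{(ii)}\ \ \mathrm{Var}(Y\mid X)=\sigma_0^2.$$

*Proof.* Independence clearly implies (i) and (ii). Conversely, assume (i) and (ii). It suffices to show that every shared component is Gaussian or constant. Indeed, no nonconstant component is then shared, so $X$ and $Y$ are functions of disjoint sets of independent variables.

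Suppose $\mathcal S\ne\varnothing$. After centering all components and rescaling the shared ones, we may assume that $\mathbb E\varepsilon_j=0$ for all $j$ and $b_j=1$ for $j\in\mathcal S$. Let $f_j$ be the c.f. of $\varepsilon_j$, and put $v_j=v_{\varepsilon_j}$ and $\eta_j=\varepsilon_j-\varepsilon_j'$.

*1) A local identity.* By (i) and (ii), $\mathbb E[(Y-Y')^2\mid X,X']=2\sigma_0^2$. Therefore

$$\mathbb E\Big[\Big(\sum_j a_j\eta_j\Big)^2e^{it(X+X')}\Big]=2\sigma_0^2\,\mathbb E\big[e^{it(X+X')}\big].$$

The cross terms on the left vanish, because exchanging $\varepsilon_j$ with $\varepsilon_j'$ changes the sign of $\eta_j$ and fixes $X+X'$ and the other $\eta_l$. Lemma 2.1 then gives $\sum_ja_j^2v_j(b_jt)=\sigma_0^2$ near $0$. The terms with $j\notin\mathcal S$ do not depend on $t$, so for some constant $\sigma^2$,

$$\sum_{j\in\mathcal S}a_j^2\,v_j(t)=\sigma^2\quad\text{for all real $t$ near }0. \tag{7}$$

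*2) The shared c.f.s are entire.* Let $(\eta_j')$ be an independent copy of $(\eta_j)$, and set

$$W=\sum_{j\in\mathcal S}\eta_j,\qquad \lambda=\sum_{j\in\mathcal S}a_j^{-2},\qquad Q=\lambda\sum_{j\in\mathcal S}a_j^2(\eta_j-\eta_j')^2.$$

Then $W$ is symmetric, $Q$ is integrable, and $Q\ge(W-W')^2$ by Cauchy–Schwarz. The c.f. of $\eta_j$ is $f_j(t)f_j(-t)$, so $v_{\eta_j}(t)=v_j(t)+v_j(-t)$. By Lemma 2.1 and (7), condition (2) holds with $C=4\lambda\sigma^2$.

For $j\in\mathcal S$, the variable $W-\varepsilon_j$ is centered and independent of $\varepsilon_j$. Jensen's inequality and Lemma 4.1 give $\mathbb E[e^{s\varepsilon_j}]\le\mathbb E[e^{sW}]\le e^{Ks^2}$ for all real $s$. Thus $f_j$ is entire, and

$$|f_j(z)|\le\mathbb E\big[e^{-(\operatorname{Im}z)\varepsilon_j}\big]\le e^{K|z|^2}. \tag{8}$$

*3) They have no zeros.* For $j\in\mathcal S$, the function $v_j=-(f_j'/f_j)'$ is meromorphic, so (7) holds throughout $\mathbb C$ as an identity of meromorphic functions. Fix $z_0\in\mathbb C$, and let $n_j\ge0$ be the order of vanishing of $f_j$ at $z_0$. Then $(z-z_0)^2v_j(z)\to n_j$ as $z\to z_0$. By (7), $\sum_{j\in\mathcal S}a_j^2n_j=0$, so every $n_j$ is zero.

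*4) They are Gaussian.* Fix $j\in\mathcal S$ and write $f_j=e^g$, where $g(z)=\sum_{n\ge1}\gamma_nz^n$ is entire. By (8), for each $R>0$ the function

$$\theta\mapsto KR^2-\operatorname{Re}g(Re^{i\theta})$$

is nonnegative. Its mean is $KR^2$, and its $n$th Fourier coefficient is $-\gamma_nR^n/2$ for $n\ge1$. Hence $|\gamma_n|R^n\le2KR^2$. Letting $R\to\infty$ gives $\gamma_n=0$ for $n\ge3$. Since $g'(0)=i\,\mathbb E\varepsilon_j=0$ and $g''(0)=-\mathrm{Var}(\varepsilon_j)$, we obtain

$$f_j(t)=\exp\big(-\mathrm{Var}(\varepsilon_j)\,t^2/2\big).$$

So $\varepsilon_j$ is Gaussian or constant. $\square$

*Remark 4.3.* Li et al. also require $a_j^2+b_j^2>0$ for all $j$, which only removes unused components. Steps 2–4 use (i) and (ii) only through (7). They show that finitely many c.f.s with finite variances are all Gaussian, possibly degenerate, whenever a combination of their logarithms with positive weights is quadratic near $0$. The case of the $\alpha$-decomposition theorem that the original argument cites is thus proved above.

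## 5 Related Works

Theorem 4.2 is due to Li et al. Characterizations of normality by linear regression and constant conditional variance of two linear forms go back to Laha (1957). The closest classical statement is Theorem 5.7.1 of Kagan et al. (1973), in which all components are shared. Identity (7) appears both there and in Li et al. Both proofs then integrate it twice and apply the theorem of Zinger & Linnik (1955), which extends the decomposition theorem of Cramér (1936) to real exponents. Accounts of that theory are given by Ramachandran (1967) and Linnik & Ostrovskii (1977). Table 1 compares the two routes once the standard proof of the cited theorem is included.

Table 1: The work needed to pass from (7) to Gaussianity.

| Stage | Route through $\alpha$-decomposition | Present proof |
|---|---|---|
| All moments are finite | Induction using high derivatives of a product of real powers | Induction using (3) |
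| Analyticity near $0$ | Estimates on derivatives of all orders | No separate step |
| Extension to $\mathbb C$ | Argument at the boundary of the strip of analyticity | No separate step |
| Growth bound (8) | Proved after the extension | Follows from (6), and gives the previous two rows at once |
| Conclusion | Zero-free entire function of order two | The same, proved in place |

Several ingredients of Section 4 are borrowed. Raising the order of finite moments by Fatou's lemma, starting from a nonnegative statistic with constant regression on a sum, is a device of Zinger & Linnik (1957). Their theory of positive definite differential equations, which produces entire c.f.s from such identities, is the closest precedent for Lemma 4.1. The first inequality in (5) is the monotonicity trick behind Chebyshev's association inequality. Excluding zeros by comparing poles is a standard argument. Step 4 is the usual ending of Cramér's proof, with the Borel–Carathéodory coefficient bound in place of Hadamard's theorem, as in Forré (2026, Appendix A.5). The part that we have not seen elsewhere is the use of (5) and (6) to reach sub-Gaussian tails without first proving local analyticity.

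## 6 Conclusion and Discussion

We gave a self-contained proof that constant conditional mean and variance characterize independence for linear mixtures of independent non-Gaussian variables with finite variances. The simplification comes from inequality (6), which supplies by real-variable means all the regularity and growth that the argument needs. Elementary complex analysis remains in the last steps, as it does in the usual proof of Cramér's theorem. We do not reprove the general $\alpha$-decomposition theorem, which allows other analytic right-hand sides and an identity holding only along a sequence, because the characterization does not need it.

## References

H. Cramér. Über eine Eigenschaft der normalen Verteilungsfunktion. *Mathematische Zeitschrift*, 41:405–414, 1936.

P. Forré. Foundations of independent component analysis. arXiv:2608.13229, 2026.

A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

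R. G. Laha. On a characterization of the normal distribution from properties of suitable linear statistics. *Annals of Mathematical Statistics*, 28:126–139, 1957.

Y. Li, X. Wang, B. Sun, Y. Xia, and K. Zhang. Independence test for linear non-Gaussian data and applications in causal discovery.

Yu. V. Linnik and I. V. Ostrovskii. *Decomposition of Random Variables and Vectors*. American Mathematical Society, 1977.

E. Lukacs. A characterization of the normal distribution. *Annals of Mathematical Statistics*, 13:91–93, 1942.

B. Ramachandran. *Advanced Theory of Characteristic Functions*. Statistical Publishing Society, Calcutta, 1967.

S. Shimizu et al. DirectLiNGAM: A direct method for learning a linear non-Gaussian structural equation model. *Journal of Machine Learning Research*, 12:1225–1248, 2011.

A. A. Zinger and Yu. V. Linnik. On an analytic generalization of Cramér's theorem and its application (in Russian). *Vestnik Leningradskogo Universiteta*, 1955.

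A. A. Zinger and Yu. V. Linnik. On a class of differential equations and its application to some questions of regression theory (in Russian). *Vestnik Leningradskogo Universiteta*, 1957.
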